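# Achieving an $o(1/N)$ Optimality Gap in Generic Continuous-State Weakly-Coupled MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider average-reward weakly-coupled Markov decision processes (WCMDPs) with $N$ identical arms, several per-step budgets, and an arbitrary state space. Published optimality gaps below $1/\sqrt N$ require finitely many states, non-degeneracy, and local stability. They rest on locally linear dynamics, which continuous-state models typically lack. We replace these requirements by one rank condition and prove an $O(1/N)$ gap on any standard Borel state space. For smooth models of state dimension at least two, the condition holds on an open dense set of instances. On such a set we determine the optimal reward up to $o(1/N)$ and construct a policy with an $o(1/N)$ gap, so that its loss summed over all arms vanishes. Dimension two is sharp: in dimension one, an open set of instances stays $\Omega(1/\sqrt N)$ below the linear programming bound.

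## I. Introduction

### A. Motivation

In a WCMDP [1], $N$ Markov decision processes, the *arms*, draw on common resources whose budgets must be respected in every period. The restless bandit (RB) [2] is the case of two actions and a cap on the number of active arms. The *optimality gap* of a policy is the amount by which its long-run reward per arm falls short of the optimum.

For finite state spaces, gaps of order $o(1)$ [3] and $O(1/\sqrt N)$ [4], [5] have been proved by comparison with a linear programming (LP) relaxation. Non-degenerate, stable RBs admit exponentially small gaps [6], [7]. Hong, Zhang, Xie, Chen, and Wang [8] recently obtained $O(1/N)$ for WCMDPs under aperiodic unichain, non-degeneracy, and local stability assumptions. They identify local linearity as the mechanism: a positive fraction of the arms is exactly indifferent between actions and absorbs fluctuations at no loss.

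Many arms have continuous states, such as wear, charge, or temperature. The indifferent states then typically have measure zero, and this mechanism disappears. Discretization does not recover the rate, because the constants in [8] deteriorate as the grid is refined. We know of no published gap below $1/\sqrt N$ for average-reward WCMDPs with continuous states.

This paper shows that such models generically need fewer assumptions than finite ones.

- On any state space, one rank condition gives an $O(1/N)$ gap (Theorem 1). Every instance covered by [8] satisfies our assumptions (Proposition 1).
- For *regular* smooth models, we find the exact $1/N$ term of the optimal reward and a policy with an $o(1/N)$ gap (Theorem 2).
- In state dimension at least two, regular models are open and dense among smooth WCMDPs and among smooth RBs. In dimension one they are not dense (Theorem 3).

### B. Technical insight

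If all arms follow the LP-optimal policy, resource use misses the budget by order $\sqrt N$. With continuous states, about $\sqrt N$ arms are within $1/\sqrt N$ of indifference. Switching their actions costs $O(1)$ in total, or $O(1/N)$ per arm.

The difficulty is that a switch also changes *future* resource use. Correcting that change takes further switches, and the corrections may grow. We record the effect of a switch as a sequence, its *signature*, and look for a schedule of switches whose total effect is confined to one period. A summable schedule exists when the generating functions of the cheap signatures have full rank on the closed unit disk. It plays the role of the left inverse in [8]. Informally, full rank at the origin corresponds to non-degeneracy, and full rank elsewhere to local stability.

When there are exactly as many cheap switches as tight budgets, the rank condition concerns one determinant, whose zeros survive perturbation. In dimension at least two, the indifferent states form a hypersurface and offer infinitely many switches. Failure then requires a common zero of many determinants, which a small perturbation removes.

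### C. Additional related work

Yan, Wang, and Ying [9] obtain an $\widetilde O(1/N)$ gap for degenerate finite-state RBs over a finite horizon. Work on real-state RBs mainly concerns indexability [10], [11]. Errors of order $1/N$ are known for smooth mean-field models without hard budgets [12], [13]. The quadratic cost of moving a threshold is familiar from stochastic knapsack problems [14].

We borrow several ideas. Simulated arms appear in [4], and forecasts of future cost in [5]. The generating function of a signature is Niño-Mora's marginal work [10], here vector-valued and evaluated at complex discount factors. Our rank condition is a minimum-phase condition, a notion used for populations of electric loads in [15]. The operator $J$ below is a sequence-space Jacobian in the sense of [16]. Proposition 2 is a general-state counterpart of the instability lower bound in [7].

## II. Problem formulation

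Each arm has a standard Borel state space $\mathbb S$, a finite action set $\mathbb A=\{0,1,\dots\}$, a transition kernel $P$, and a bounded reward $r$. Its cost is $c:\mathbb S\times\mathbb A\to[0,1]^K$, with $c(s,0)=0$. All data are measurable. Given states and actions, the arms move independently.

A policy may use randomization and the whole history. It is *feasible* if $\sum_i c(S_t(i),A_t(i))\le\alpha N$ at all times, where $\alpha\in(0,1)^K$. Let
$$R(\pi)=\liminf_{T\to\infty}\frac1{NT}\sum_{t<T}\sum_{i=1}^N\mathbb E\,r(S_t(i),A_t(i)),$$
and let $R^*(N)$ be its supremum over feasible policies. All our bounds are uniform in the initial states, which we suppress.

*Notation.* We write $y(f)=\int f\,dy$, and $|\cdot|$ for the $\ell^1$ norm of a finite vector. For a sequence $x=(x[0],x[1],\dots)$, let $\hat x(\beta)=\sum_j\beta^jx[j]$ and $(\theta x)[j]=x[j+1]$. The inner product and norm of $\ell^2$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The $L^p$ norm of a random variable is $\|\cdot\|_p$, with $1\le p<\infty$. Constants $C$ may depend on $p$ but not on $N$.

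### A. LP relaxation and assumptions

Let $R^{\rm rel}$ be the supremum of $y(r)$ over stationary state-action distributions $y$ of one arm with $y(c)\le\alpha$. Given $\lambda\in\mathbb R_+^K$, $g\in\mathbb R$, and a bounded function $h$, define
$$Q=r-\lambda\cdot c+Ph,\qquad \Delta(s,a)=g+h(s)-Q(s,a).$$
For a stationary single-armed policy $\bar\pi$, let $\mathcal T$ be the transition operator of the resulting chain on state-action pairs.

**Assumption 1 (Mixing optimal policy).** There are $\lambda,g,h,\bar\pi$, and a distribution $y^*$, together called a *certificate*, such that:

1. $\Delta\ge0$, and $\Delta(s,a)=0$ whenever $\bar\pi(a\mid s)>0$.
2. For some $\rho<1$, $\sup|\mathcal T^jf-y^*(f)|\le C\rho^j\sup|f|$ for all $j$ and all bounded $f$.
3. $y^*(c)\le\alpha$, with equality in every coordinate where $\lambda_k>0$.

Let $\mu^*$ be the state marginal of $y^*$. Let $\mathcal K^*=\{k:y^*(c_k)=\alpha_k\}$, $d=|\mathcal K^*|$, and $\bar c=(c_k-\alpha_k)_{k\in\mathcal K^*}$. We identify $\lambda$ with its restriction to $\mathcal K^*$ when convenient.

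Since $r=g+\lambda\cdot c-\Delta+h-Ph$, we have $R^{\rm rel}=y^*(r)=g+\lambda\cdot\alpha$. The terms $h-Ph$ telescope in expectation, so every feasible policy satisfies
$$N\big(R^{\rm rel}-R(\pi)\big)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E L_t,\qquad L_t=\sum_i\Delta(S_t(i),A_t(i))+\lambda\cdot\zeta_t. \tag{1}$$
Here $\zeta_t=-\sum_i\bar c(S_t(i),A_t(i))\ge0$ is the unused budget. In particular, $0\le L_t\le CN$ and $R^*(N)\le R^{\rm rel}$.

## III. Calendar policy

The policy draws tentative actions from $\bar\pi$ and switches a few of them to meet the budgets. It also books later switches on a calendar, to cancel the after-effects.

### A. Switches and the rank assumption

The *forecast* of a pair $z=(s,a)$ is the sequence $G(z)[j]=\mathcal T^j\bar c(z)$. Switching an arm in state $s$ from tentative action $a$ to action $b$ has *loss* $\Delta(s,b)$ and *signature*
$$\sigma(s,a,b)=G(s,b)-G(s,a).$$
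Forecasts and signatures are $O(\rho^j)$ at lag $j$. Fix $\varrho\in(\rho,1)$ and let $\|x\|_*=\sup_j\varrho^{-j}|x[j]|$.

Call a sequence $\sigma$ *marginal* if for each $\varepsilon>0$ there is $\gamma>0$ with
$$y^*\big\{(s,a):\text{some }b\text{ has }\Delta(s,b)\le u,\ \|\sigma(s,a,b)-\sigma\|_*\le\varepsilon\big\}\ge\gamma u\quad\forall u\in(0,1]. \tag{2}$$
Let $\mathcal M$ be the set of $\sigma$ for which both $\sigma$ and $-\sigma$ are marginal.

**Assumption 2 (Rank).** For every complex $\beta$ with $|\beta|\le1$, the vectors $\{\hat\sigma(\beta):\sigma\in\mathcal M\}$ span $\mathbb C^d$.

**Proposition 1.** A finite WCMDP satisfying the three assumptions of [8] satisfies Assumptions 1 and 2.

The proof is in Appendix A.

### B. Orders

A *request* of type $\sigma\in\mathcal M$ with tolerance $\varepsilon$ asks for one switch whose signature is within $\varepsilon$ of $\sigma$ in $\|\cdot\|_*$. It is *served* by the switch of this kind with least loss, among the arms not yet switched in the current step.

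An *order* is a finite list of requests, each with a nonnegative delay. Its *effect at lag $j$* is the sum of $\sigma'[j-i]$ over its requests with delay $i\le j$, where $\sigma'$ is the signature of the serving switch.

**Lemma 1 (Orders).** Under Assumptions 1 and 2, there are $B\ge1$, numbers $\delta_j\ge0$ with $\sum_j\delta_j\le B/2$, and one order for each $e\in\{\pm e_1,\dots,\pm e_d\}$, with the following property. However its requests are served, the effect of order $e$ at lag $j$ is within $\delta_j$ of $Be\,\mathbf 1\{j=0\}$.

Lemma 1, and Lemma 2 below, are proved in Appendix B.

### C. Calendar policy and feasibility

**Algorithm 1 (Calendar policy).** Divide time into epochs of $N^3$ steps. At the start of an epoch, clear the calendar and fill $N$ *slots* with simulated arms whose states are independent samples from $\mu^*$. At step $t=0,\dots,N^3-1$:

1. If $1\le t\le N$, real arm $t$ replaces the simulated arm in slot $t$.
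2. Draw a tentative action for every slot from $\bar\pi$.
3. Serve the requests booked for step $t$.
4. Let $I=B\mathbf 1+\sum_i\bar c(\text{current pair of slot }i)$. While some $|I_k|>B$, place the order $-\operatorname{sign}(I_k)e_k$, serve its undelayed requests, book the others, and update $I$.
5. Apply the actions. Real arms outside the slots take action $0$.

If a request cannot be served, or a budget outside $\mathcal K^*$ would be violated by the slots, the epoch *aborts*. All arms then take action $0$ from that step until the epoch ends.

Each completed order lowers $|I|$ by at least $B-\delta_0$, so the loop terminates. It leaves $\sum_i\bar c\in[-2B,0]^d$. Costs are nonnegative, so the real arms use no more than the slots do. The policy is therefore feasible.

### D. Smooth instances and the priced calendar policy

An instance is *smooth* if $\mathbb S=[0,1]^n$, the kernel has a strictly positive $C^1$ density $P(s,a,s')$, and $r,c$ are $C^1$. We consider two classes, with the $C^1$ topology on $(P,r,c)$ and the usual topology on $\alpha$:

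- $\mathcal W_n$: smooth WCMDPs with any fixed $\mathbb A$ and $K$, and $0<c_k(s,a)<1$ for $a\ne0$.
- $\mathcal R_n$: smooth RBs, meaning $\mathbb A=\{0,1\}$, $K=1$, and $c(s,a)=a$.

Action $a$ is *optimal* at $s$ if $\Delta(s,a)=0$. A *simple tie* is an interior state with exactly two optimal actions $a,b$. Its signatures are $\pm\sigma(s,a,b)$.

**Definition 1.** An instance in either class is *regular* if it has a certificate such that:

- **(R1)** If $a_0,\dots,a_m$ are the optimal actions at $s$, the differentials of $Q(\cdot,a_i)-Q(\cdot,a_0)$, $1\le i\le m$, are linearly independent along the smallest face of the cube containing $s$.
- **(R2)** $\lambda_k>0$ for all $k\in\mathcal K^*$.
- **(R3)** For every $|\beta|\le1$, the vectors $\hat\sigma(\beta)$ of the simple ties span $\mathbb C^d$.
- **(R4)** In $\mathcal W_n$ only: the derivatives of $\sigma(\cdot,a,b)[0]$ at simple ties, in directions tangent to the tie surface, span $\mathbb R^d$.

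For a regular instance, identify $\mu^*$ with its density, which is positive and continuous. On the surface $\{\Delta(\cdot,a)=\Delta(\cdot,b)=0\}$, define
$$\nu_{ab}(ds)=\frac{\mu^*(s)\,\mathcal H^{n-1}(ds)}{\|\nabla Q(s,a)-\nabla Q(s,b)\|},$$
where $\mathcal H^{n-1}$ is surface measure. Define symmetric operators $D$ and $J$ on $\ell^2$ by
$$\langle q,Dq\rangle=\sum_{a<b}\int\langle q,\sigma(s,a,b)\rangle^2\,\nu_{ab}(ds),\qquad J=\sum_{j\ge0}(\theta^*)^jD\theta^j. \tag{3}$$
Intuitively, $J$ maps an announced path of price increases to the resulting fall in resource use.

**Lemma 2 (Regular instances).** For a regular instance:

1. The signatures of simple ties lie in $\mathcal M$, so Assumption 2 holds.
2. $J$ is bounded and positive definite, with bounded inverse. There is $\vartheta>1$ such that $\|\theta^jJ^{-1}x\|\le C\vartheta^{-j}\|x\|_*$.
3. For each $\eta>0$, there are finitely many finite lists of undelayed requests such that any total $\sum_i\bar c\in[-2B,0]^d$ is *trimmed* by serving one of them. Trimming leaves unused budget in $[0,2\eta]^d$ for $\mathcal W_n$, and exactly $\alpha N-\lfloor\alpha N\rfloor$ for $\mathcal R_n$.

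Let $Z_t(i)$ and $Z_t^+(i)$ be the tentative and final state-action pairs of slot $i$. Define
$$F_t=\sum_iG(Z_t(i)),\qquad V_t=\sum_iG(Z_t^+(i))-F_t,$$
$$W_t=F_t-\theta(F_{t-1}+V_{t-1}),\qquad q_t=\theta q_{t-1}+J^{-1}W_t/\sqrt N. \tag{4}$$
Quantities with a negative time index are zero. Thus $W_t$ is the news about future resource use, and $q_t/\sqrt N$ is a path of price corrections.

The **priced calendar policy** adds two operations to Algorithm 1:

- After step 2, each slot switches to an action $b$ minimizing $\Delta(s,b)+\langle q_t,G(s,b)\rangle/\sqrt N$, unless its tentative action already does so.
- After step 4, the total is trimmed with parameter $\eta$.

## IV. Optimality gap

**Theorem 1 (Arbitrary state spaces).** Under Assumptions 1 and 2, the calendar policy satisfies $R^{\rm rel}-R(\pi)=O(1/N)$.

For a regular instance, let $(Z,Z')$ be consecutive pairs of the stationary chain $\mathcal T$, and put
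$$w=G(Z')-\theta G(Z),\qquad \kappa=\tfrac12\,\mathbb E\langle w,J^{-1}w\rangle.$$
Let $\chi_N=0$ for $\mathcal W_n$, and $\chi_N=\lambda(\alpha N-\lfloor\alpha N\rfloor)$ for $\mathcal R_n$.

**Theorem 2 (The exact $1/N$ term).** For every regular instance,
$$R^*(N)=R^{\rm rel}-\frac{\kappa+\chi_N}{N}+o(1/N),$$
and $\kappa>0$ if $d\ge1$. If $\eta=\eta_N$ tends to zero slowly enough, the priced calendar policy satisfies
$$R^*(N)-R(\pi)=o(1/N).$$

**Theorem 3 (The dimension threshold).**

1. For $n\ge2$, regular instances form an open dense subset of $\mathcal W_n$ and of $\mathcal R_n$.
2. There are nonempty open subsets of $\mathcal R_1$, and of $\mathcal W_1$ with two actions and one budget, on which $R^{\rm rel}-R^*(N)=\Omega(1/\sqrt N)$.

*Remark.* As a check, take an RB whose states are resampled uniformly on $[0,1]$ at every step, with $r(s,a)=sa$ and $\alpha N$ an integer. Then $J$ is the identity and $\kappa=\alpha(1-\alpha)/2$. Order statistics give $R^{\rm rel}-R^*(N)=\alpha(1-\alpha)/(2N+2)$, in agreement.

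We do not give a rate for the $o(1/N)$ term, and we do not treat instances where the rank drops only on the unit circle. Both policies are built from single-armed quantities, whose numerical computation we do not analyze.

## V. Analysis of the calendar policy

This section proves Theorems 1 and 2 from three lemmas, whose proofs are in Appendix C. Theorem 3 is proved in Appendix A.

### A. Framework

We work in two settings.

- **(a)** One epoch of either calendar policy, with $T=N^3$ and arbitrary initial states of the real arms. After an abort, steps 1 and 2 continue for bookkeeping.
- **(b)** The first $T\ge2^N$ steps of any feasible policy. The slots are the real arms, and tentative actions are drawn only for bookkeeping.

*In all probabilities and norms, $t$ is uniform on $\{0,\dots,T-1\}$ and independent of the process.* Hence $\|X_{t-j}\|_p\le\|X_t\|_p$ for any process that vanishes at negative times.

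**Lemma 3 (Superposition).** For bounded $f$ with $y^*(f)=0$,
$$\sum_if(Z_t(i))=\Xi_t(f)+\sum_{\tau<t}\sum_i\big[\mathcal T^{t-\tau}f(Z^+_\tau(i))-\mathcal T^{t-\tau}f(Z_\tau(i))\big],$$
where $\|\Xi_t(f)\|_p\le C\sqrt N\sup|f|$.

In setting (a), let $\xi_t$ be the total $\sum_i\bar c$ on entering step 4, minus the effects at time $t$ of all earlier orders. Put $\xi_t=0$ if step 4 is not reached.

Let $m_t^{\rm ord}$ count the requests from orders that are attempted at step $t$. Let $m_t$ count all attempted requests and price switches. Let $U_t$ be the largest loss of a served request. These three quantities are zero in the steps after an abort.

**Lemma 4 (Few and cheap switches).**

1. $\|m_t^{\rm ord}\|_p\le C(1+\|\xi_t\|_p)$.
2. If $\|m_t\|_p=O(\sqrt N)$ for every $p$, then $\|U_t\|_2=O(1/\sqrt N)$ and the epoch aborts with probability $O(N^{-2})$.

### B. Proving the $O(1/N)$ optimality gap

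*Proof of Theorem 1.* Every switch before an abort belongs to an order, so $\xi_t=\Xi_t(\bar c)$ whenever step 4 is reached. Lemmas 3 and 4 give $\|m_t\|_p=O(\sqrt N)$ and $\|U_t\|_2=O(1/\sqrt N)$.

Since $L_t\le CN$, aborted epochs and the first $N$ steps contribute $O(1/N)$ to $\mathbb EL_t$. At all other steps the slots are the real arms, and $L_t\le m_tU_t+2B|\lambda|$. The Cauchy–Schwarz inequality gives $\mathbb EL_t=O(1)$. This holds in every epoch, so (1) proves the theorem. ∎

### C. Proving the $o(1/N)$ optimality gap

Let $V_t^{\rm pr}$ be the total signature of the switches prescribed by the price rule, whether or not they are carried out. Define the convex function
$$\Psi_t(q)=\sum_i\max_b\big[-\Delta(S_t(i),b)-\langle q,\sigma(Z_t(i),b)\rangle/\sqrt N\big],$$
where $S_t(i)$ is the state of slot $i$.

**Lemma 5 (Response to prices).** For a regular instance, in either setting:

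1. In every $L^p$, $\|q_t\|$ is $O(1)$ and the number of prescribed price switches is $O(\sqrt N)$.
2. Suppose $\mathbb E\,\#\{i:Z_t^+(i)\ne Z_t(i)\}=o(N)$. Then, in every $L^p$,
$$\Psi_t(q_t)-\tfrac12\langle q_t,Dq_t\rangle\to0,\qquad \|V_t^{\rm pr}/\sqrt N+Dq_t\|_*\to0.$$
Moreover, $\mathbb E\langle q_t,Dq_t\rangle\to2\kappa$ and $\mathbb E\langle W_t,J^{-1}W_t\rangle/N\to2\kappa$.

*Proof of Theorem 2.* **No policy loses less.** Take any sequence of feasible policies for which $N(R^{\rm rel}-R(\pi))$ is bounded. By (1), we may choose $T\ge2^N$ so that $\mathbb EL_t\le N(R^{\rm rel}-R(\pi))+1/N$.

At most $\sqrt NL_t$ switches have loss above $1/\sqrt N$. By (8) in Appendix C, the expected number with smaller loss is $O(\sqrt N)$. So Lemma 5(2) applies.

Because $\theta G=\mathcal TG$, the news $W_{t+1}$ has conditional mean zero. Also $(F_t+V_t)[0]=-\zeta_t$. Therefore (4) gives
$$\mathbb E\langle q_{t+1},F_{t+1}\rangle=\mathbb E\Big[\langle q_t,F_t\rangle+\langle q_t,V_t\rangle+q_t[0]\cdot\zeta_t+\frac{\langle W_{t+1},J^{-1}W_{t+1}\rangle}{\sqrt N}\Big].$$
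We always have $\|q_t\|\le C\sqrt N$ and $\|F_t\|,\|W_t\|\le CN$, so the boundary terms in the average over $t$ are negligible. Dividing by $\sqrt N$ and adding $\mathbb EL_t$ gives
$$\mathbb EL_t=2\kappa+\mathbb E\Big[\sum_i\Delta(Z^+_t(i))+\frac{\langle q_t,V_t\rangle}{\sqrt N}\Big]+\mathbb E\Big[\Big(\lambda+\frac{q_t[0]}{\sqrt N}\Big)\cdot\zeta_t\Big]+o(1).$$

The first expectation is at least $-\mathbb E\Psi_t(q_t)=-\kappa+o(1)$. For the second, $\|q_t\|\le N^{1/4}$ except with probability $O(N^{-2})$, and the integrand is always $O(N)$. By (R2), the second expectation is at least $\chi_N-o(1)$; for RBs this uses $\zeta_t\ge\alpha N-\lfloor\alpha N\rfloor$. Hence
$$N(R^{\rm rel}-R^*(N))\ge\kappa+\chi_N-o(1).$$

**The priced policy attains this loss.** Fix $\eta$. From $J=D+\theta^*J\theta$ we get $\theta J=\theta D+J\theta$ and $(Jq)[0]=(Dq)[0]$. Thus $H_t=F_t-\sqrt NJq_t$ satisfies
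$$H_0=0,\qquad H_{t+1}=\theta(H_t+V_t+\sqrt NDq_t).$$
It follows that
$$(F_t+V_t)[0]=\sum_{\tau\le t}(V_\tau+\sqrt NDq_\tau)[t-\tau].$$
Subtract the effects of the orders. Trimming uses a bounded number of switches per step, so
$$|\xi_t|\le C_\eta+\sum_{j\ge0}\varrho^j\,\|V^{\rm pr}_{t-j}+\sqrt NDq_{t-j}\|_*. \tag{5}$$

By Lemma 5(1) and (5), $\|\xi_t\|_p=O(\sqrt N)$. Lemma 4 then gives $\|m_t\|_p=O(\sqrt N)$, $\|U_t\|_2=O(1/\sqrt N)$, and an abort probability of $O(N^{-2})$. So Lemma 5(2) applies. Using it in (5) improves the bound to $\|\xi_t\|_2=o(\sqrt N)$, and hence $\|m_t^{\rm ord}\|_2=o(\sqrt N)$.

Orders and trimming therefore have expected loss $o(1)$. The loss of the prescribed price switches is $-\Psi_t(q_t)-\langle q_t,V_t^{\rm pr}\rangle/\sqrt N$, whose mean tends to $-\kappa+2\kappa=\kappa$. Unused budget costs at most $\chi_N+2\eta|\lambda|$. Aborts and the first $N$ steps contribute $O(1/N)$. Thus
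$$\mathbb EL_t\le\kappa+\chi_N+2\eta|\lambda|+o(1).$$
The argument applies to any sequence of initial states, so the $o(1)$ is uniform over epochs. Apply (1) and let $\eta_N\to0$ slowly.

**Positivity.** If $d\ge1$, then (R3) at $\beta=0$ shows that $\bar c$ under $\bar\pi$ jumps across some tie. The transition density is positive, so $w[0]$ is not almost surely zero. Hence $\kappa>0$. ∎

## Appendix A. Auxiliary facts about the assumptions

### A. Proof of Proposition 1

The assumptions of [8] concern an optimal LP solution $y^*$ and its policy $\bar\pi$, taken to be uniform outside $\mathbb S_+=\operatorname{supp}\mu^*$. Call a vector $z(s,a)$ *admissible* if it vanishes wherever $s\in\mathbb S_+$ and $y^*(s,a)=0$, and is constant in $a$ for $s\notin\mathbb S_+$. The assumptions give the following.

- The chain under $\bar\pi$ is an aperiodic unichain.
- Admissible vectors realize every state marginal together with every value of $(z(c_k))_{k\in\mathcal K^*}$.
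- There is a linear choice $x\mapsto z_x$ of an admissible vector with marginal $x$ and zero tight costs, such that $\Phi:x\mapsto z_xP$ has spectral radius below one on the zero-sum vectors.

*Assumption 1.* LP duality gives $\lambda,g,h$ with $\Delta\ge0$, $\Delta=0$ on $\operatorname{supp}y^*$, and complementary slackness. It remains to treat the transient states.

Consider the occupation-measure LP that starts unit mass at every state outside $\mathbb S_+$ and minimizes the total $\Delta$ accumulated before reaching $\mathbb S_+$. It is feasible and bounded. Its solution gives a stationary policy that reaches $\mathbb S_+$. By duality, the expected total $h_0\ge0$ of this policy satisfies $h_0\le\Delta+Ph_0$, with equality on the actions used. Here $h_0=0$ on $\mathbb S_+$.

Use this policy outside $\mathbb S_+$, and replace $h$ by $h-h_0$. Assumption 1 now holds. Forecasts on $\operatorname{supp}y^*$ are unchanged, and every switch within that support has its signature in $\mathcal M$.

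*Assumption 2.* Suppose $|\beta|\le1$ and $v\cdot\hat\sigma(\beta)=0$ for all these switches. Using the original $\bar\pi$, put $f(s,a)=v\cdot\widehat{G(s,a)}(\beta)$ and $\bar f(s)=\sum_a\bar\pi(a\mid s)f(s,a)$. Then $f=v\cdot\bar c+\beta P\bar f$, and $f=\bar f$ on $\operatorname{supp}y^*$.

For zero-sum $x$, this gives $x(\bar f)=z_x(f)=\beta\,(x\Phi)(\bar f)$. Iterating shows that $x(\bar f)=0$. So $\bar f$ is constant, and the constant is $y^*(f)=0$. Hence $v\cdot\bar c=0$ on $\operatorname{supp}y^*$. Testing against an admissible vector with marginal zero and tight costs $e_k$ gives $v_k=0$. ∎

### B. A lower bound when the rank condition fails

**Proposition 2.** Suppose Assumption 1 holds and $\lambda_k>0$ on $\mathcal K^*$. Suppose also that, for some $|\beta|<1$ and $v\in\mathbb C^d$, the function $f(z)=v\cdot\widehat{G(z)}(\beta)$ satisfies:

1. $|f(s,b)-f(s,a)|\le C\Delta(s,b)$ whenever $\bar\pi(a\mid s)>0$.
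2. The variance of $f$ under $\mathcal T(z,\cdot)$ is bounded away from zero, uniformly in $z$.

Then $R^{\rm rel}-R^*(N)=\Omega(1/\sqrt N)$.

*Proof.* In setting (b), let $X_t=\sum_if(Z_t(i))$, and let $\mathbb E_t$ condition on the history through the actions at time $t$. Since $f=v\cdot\bar c+\beta\mathcal Tf$,
$$\sum_if(Z_t^+(i))=-v\cdot\zeta_t+\beta\,\mathbb E_tX_{t+1}.$$
Hence $|X_t|\le CL_t+|\beta|\,\mathbb E_t|X_{t+1}|$. Averaging gives $(1-|\beta|)\,\mathbb E|X_{t+1}|\le C\,\mathbb EL_t+O(N/T)$.

The variable $Y=X_{t+1}-\mathbb E_tX_{t+1}$ is a sum of $N$ bounded, conditionally independent, centered terms. Its second moment is $\Omega(N)$ and its fourth moment is $O(N^2)$. Hölder's inequality gives $2\,\mathbb E|X_{t+1}|\ge\mathbb E|Y|=\Omega(\sqrt N)$. Let $T\to\infty$ and use (1). ∎

### C. Proof of Theorem 3

**Certificates of smooth instances.** The density is bounded below, so the Bellman operator contracts the span seminorm. For every $\lambda\in\mathbb R^K$, the equation $g+h=\max_aQ(\cdot,a)$ therefore has a unique solution with $h(0)=0$. The function $Q$ depends continuously in $C^1$ on $\lambda$ and the instance. By Doeblin's condition, all stationary policies satisfy Assumption 1(2), with locally uniform constants.

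We have $g(\lambda)=\max_yy(r-\lambda\cdot c)$ over stationary distributions $y$. The dual function $g(\lambda)+\lambda\cdot\alpha$ is thus convex. It is at least $\lambda\cdot\alpha-\sup|r|$, so it has a minimizer over $\lambda\ge0$.

Suppose ties have measure zero at a minimizer. Greedy policies for nearby multipliers then converge almost everywhere, so their stationary distributions converge to that of the greedy policy, $y^*$. Thus $g$ is differentiable there, with gradient $-y^*(c)$. The first-order conditions give Assumption 1(3), so we have a certificate.

**Openness.** Take a certificate satisfying (R1), (R2), and (R3) at $\beta=1$. Its multiplier $\lambda$ minimizes the dual function. Let $\lambda'$ be another minimizer. Then
$$y^*(\Delta')+\lambda'\cdot(\alpha-y^*(c))=0.$$
So $\lambda'$ vanishes outside $\mathcal K^*$, and $\Delta'=0$ holds $y^*$-almost everywhere. With $v=\lambda'-\lambda$, we obtain $Q'-Q=-v\cdot\bar c+\mathcal T(Q'-Q)$. Hence $Q'-Q=-v\cdot\hat G(1)$ up to a constant. By continuity, both actions of a simple tie have $\Delta'=0$, so $v\cdot\hat\sigma(1)=0$ there. Thus $v=0$.

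Dual minimizers of nearby instances therefore converge to $\lambda$, and their functions $Q$ converge in $C^1$. Condition (R1) persists by compactness, so nearby instances have certificates. Their policies converge almost everywhere and their stationary distributions converge. Hence $\mathcal K^*$ and (R2) persist, and signatures converge uniformly in $\|\cdot\|_*$.

Simple ties and their tangent spaces persist by the implicit function theorem. Conditions (R3) and (R4) are each witnessed by finitely many ties, using compactness of the disk for (R3). So they persist whenever they hold.

**Density for $n\ge2$.** We make three arbitrarily small perturbations.

*Step 1: ties of measure zero.* Approximate $P,r,c$ by polynomials of degree at most $m$, renormalizing $P$ by adding a polynomial in $s$. Add to $r(s,a)$ a small multiple of $a\,s_1^{m+1}$. For every $\lambda$ and $a\ne b$, the difference $Q(\cdot,a)-Q(\cdot,b)$ is now a nonzero polynomial. So a certificate exists for every $\alpha$.

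Move $\alpha$ so that no $\alpha_k$ equals the stationary $k$-th cost of a constant-action policy. If $\lambda\ne0$, at least two actions are then used on sets of positive measure.

*Step 2: (R1) and (R2).* Add a small constant to each $Q(\cdot,a)$. By Sard's theorem, applied to each face and each set of actions, almost every choice gives (R1). Redefine $h=\max_aQ-g$ and $r=Q+\lambda\cdot c-Ph$. This changes $r$ little in $C^1$.

The greedy policy changes on a set of small measure, so $y^*$ changes little. Set $\alpha_k=y^*(c_k)$ where $\lambda_k>0$. Elsewhere, raise $\alpha_k$ slightly so that the budget is slack. This gives (R2).

If $d=0$, we are done. Otherwise two actions are still used, and connectedness gives an interior tie. By (R1), there is a nearby hypersurface of simple ties between two actions $a$ and $b\ne0$. It contains infinitely many points because $n\ge2$.

*Step 3: (R3) and (R4).* Call a smooth function $\varphi$ *invisible* if it is orthogonal, on the region where $b$ is optimal, to all polynomials of degree at most $m$. Then $\tilde\varphi(s,a')=\varphi(s)\mathbf 1\{a'=b\}$ satisfies $\mathcal T\tilde\varphi=0$ and $y^*(\tilde\varphi)=0$. An invisible function can have prescribed values and gradients at finitely many ties: the finitely many orthogonality conditions can be met by changing it on a small ball inside that region.

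*For $\mathcal W_n$,* add invisible functions to $c_k(\cdot,b)$ for $k\in\mathcal K^*$, and adjust $r$ to preserve $Q$. The certificate is preserved, and signatures change only at lag $0$.

Choose two disjoint groups of $d$ ties. Let $M_1(\beta)$ and $M_2(\beta)$ be the square matrices of their vectors $\hat\sigma(\beta)$. We can replace these by $M_1+x_1\mathrm{Id}$ and $M_2+x_2\mathrm{Id}$, for any small real $x_1,x_2$.

Choose $x_1$ with $\det(M_1(0)+x_1\mathrm{Id})\ne0$. This determinant is analytic for $|\beta|<1/\rho$, so it has finitely many zeros in the closed disk. Choose $x_2$ so that the second determinant is nonzero at those points. This gives (R3). Perturbing the matrix of tangential derivatives at $d$ ties in the same way gives (R4).

*For $\mathcal R_n$,* choose two ties $s^{(1)},s^{(2)}$. The function $\hat\sigma$ at $s^{(1)}$ equals $1$ at the origin, so it has finitely many zeros in the disk, all nonzero. For each zero $\beta$, put $f_\beta(s)=\widehat{G(s,\bar\pi(s))}(\beta)$. This function is not almost everywhere constant. Otherwise it would vanish, and $\hat G=\bar c+\beta\mathcal T\hat G$ would force $\bar c=0$.

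Choose a polynomial $\psi$ with $\int\psi=0$ and $\int\psi f_\beta\ne0$ for all these $\beta$. Increase $m$ to at least $\deg\psi$, and take an invisible $\varphi$ with $\varphi(s^{(1)})=0$ and $\varphi(s^{(2)})=1$. Add $x\varphi(s)\psi(s')$ to $P(s,1,s')$, and adjust $r$ to preserve $Q$.

By invisibility, $y^*$ is unchanged. For $j\ge1$, the forecast $G(z)[j]$ changes by exactly $x\tilde\varphi(z)\int\psi(s)\,G(s,\bar\pi(s))[j-1]\,ds$. So $\hat\sigma(\beta)$ is unchanged at $s^{(1)}$ and changes by $x\beta\int\psi f_\beta$ at $s^{(2)}$. All but finitely many small $x$ give (R3).

**Dimension one.** Choose smooth $\varphi,\psi:[0,1]\to[-1,1]$ with $\varphi(\frac12)=-1$ and $\int\psi=0$. Take $\varphi$ close to $1$ and $\psi$ close to $\operatorname{sign}(s-\frac12)$ in $L^1$. Set
$$P(s,a,s')=1+0.9(2a-1)\varphi(s)\psi(s'),\qquad Q(s,a)=a(s-\tfrac12),\qquad c(s,a)=a.$$
Put $\lambda=1$, $g=0$, $h=\max_aQ$, $r=Q+c-Ph$, and $\alpha=y^*(c)$. This is a certificate satisfying (R1) and (R2), with a single tie at $\frac12$.

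The signature there is $\sigma[0]=1$ and $\sigma[j]=-1.8\,x_1x_2^{j-1}$ for $j\ge1$, where
$$x_1=\int_{1/2}^1\psi\approx0.5,\qquad x_2=0.9\int_0^1\operatorname{sign}(s-\tfrac12)\,\varphi\psi\approx0.9.$$
Thus $\hat\sigma(0)>0>\hat\sigma(1)$. Halving $c$ and $\alpha$ and doubling $\lambda$ gives a corresponding instance in $\mathcal W_1$.

By the openness argument, every nearby instance has a single tie $s_0$ with the same sign pattern. So $\hat\sigma(\beta)=0$ there for some $\beta\in(0,1)$. We apply Proposition 2 with this $\beta$ and $v=1$.

Its first condition holds because signatures are Lipschitz in $s$, while $|Q(s,1)-Q(s,0)|\ge|s-s_0|/2$. Its second holds because the density is bounded below and, as above, $f$ is not almost everywhere constant. ∎

## Appendix B. General lemmas on orders and prices

### A. Proof of Lemma 1

If $d=0$, no orders are needed. Otherwise, by compactness, finitely many $\sigma^\ell\in\mathcal M$ satisfy the rank condition on the whole disk.

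We use the following consequence of Gelfand theory [17]. In the algebra of power series with absolutely summable coefficients, finitely many elements with no common zero in the closed unit disk generate the unit ideal.

Apply this to the $d\times d$ minors of the matrix with columns $\hat\sigma^\ell$. Cramer's rule gives summable scalar sequences $x^{\ell,k}$ with
$$\sum_\ell\hat x^{\ell,k}(\beta)\,\hat\sigma^\ell(\beta)=e_k. \tag{6}$$
Taking real parts of the coefficients, we may assume they are real.

Truncate these sequences so that the error in (6) has $\ell^1$ norm at most $1/(8d)$. Then multiply by a large $B$ and round to integers. The rounding error is bounded independently of $B$, so the total error is at most $B/(4d)$.

Order $e_k$ makes the resulting number of requests of type $\sigma^\ell$ at each delay. A negative number means requests of type $-\sigma^\ell$. Order $-e_k$ reverses all signs.

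A tolerance $\varepsilon$ adds an error of at most $C\varepsilon\varrho^j$ at lag $j$. Let $\delta_j$ be this bound plus the sum over $k$ of the earlier errors at lag $j$. For small $\varepsilon$, we have $\sum_j\delta_j\le B/2$. ∎

### B. Proof of Lemma 2

By (R1), near any tie the differences of $Q$ between optimal actions can be completed to local coordinates that respect the faces of the cube. Compactness then gives three facts.

- The states where two actions have $\Delta\le u$ have measure $O(u)$.
- The states where three actions have $\Delta\le u$ have measure $O(u^2)$.
- For $a\neq b$ and continuous, compactly supported $\phi$ on $\mathbb S\times[0,\infty)$,
$$\lim_{u\downarrow0}\frac1u\int_{\Delta(s,a)=0}\phi\Big(s,\frac{\Delta(s,b)}u\Big)\mu^*(s)\,ds=\int\!\!\int_0^\infty\phi(s,x)\,dx\,\nu_{ab}(ds). \tag{7}$$

*Part 1.* Since $P$ and $c$ are $C^1$, the map $s\mapsto\sigma(s,a,b)$ is Lipschitz in $\|\cdot\|_*$. Every neighborhood of a simple tie has positive $\nu_{ab}$-measure. So (7), applied on each side of the tie, gives (2).

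*Part 2.* The $(i,j)$ block of $J$ is $O(\rho^{|i-j|})$, so $J$ is bounded. Use (6) with signatures of simple ties. It says that convolution with these signatures has a bounded right inverse on $\ell^2$. Taking adjoints gives
$$\|q\|^2\le C\sum_\ell\sum_{j\ge0}\langle\theta^jq,\sigma^\ell\rangle^2.$$
By Young's inequality, this persists with a larger constant when each $\sigma^\ell$ is replaced by any sufficiently close signature. Integrating over small neighborhoods of the ties gives $\|q\|^2\le C\langle q,Jq\rangle$.

Let $\Omega$ multiply coordinate $j$ by $\vartheta^j$. As $\vartheta\downarrow1$,
$$\|\Omega J\Omega^{-1}-J\|\le C\sum_{j\in\mathbb Z}\rho^{|j|}|\vartheta^j-1|\to0.$$
So $J$ is also invertible on the weighted space for some $\vartheta\in(1,1/\varrho)$. This gives $\|\Omega J^{-1}x\|\le C\|x\|_*$, which implies the stated bound.

*Part 3.* For RBs, request as many activations as fit in the unused budget. There are at most $2B$ of them, and any tolerance below $1$ ensures that each serving switch is an activation.

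For $\mathcal W_n$, finite sums of the vectors $\sigma[0]$ of simple ties form a group. By (R4) and the inverse function theorem, this group contains an open set, so it equals $\mathbb R^d$. Write each point of a finite $\eta/2$-net of $[-\eta,2B]^d$ as such a sum. Choose the tolerance so that serving each list errs by at most $\eta/2$. The list nearest to $-\eta\mathbf 1-\sum_i\bar c$ leaves the total in $[-2\eta,0]^d$. ∎

## Appendix C. Detailed proofs

### A. Proof of Lemma 3

Telescoping shows that the identity holds with
$$\Xi_t(f)=\sum_i\mathcal T^tf(Z_0(i))+\sum_{\tau=1}^t\sum_i\big[\mathcal T^{t-\tau}f(Z_\tau(i))-\mathcal T^{t-\tau+1}f(Z^+_{\tau-1}(i))\big].$$
Fix $t$ and $\tau$. The summands over $i$ are bounded by $C\rho^{t-\tau}\sup|f|$. Apart from at most one replaced slot, they are conditionally independent and centered. By Hoeffding's inequality, their sum has $L^p$ norm at most $C\rho^{t-\tau}\sqrt N\sup|f|$. These bounds are summable over $\tau$.

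In setting (a), the initial term obeys the same bound. In setting (b), averaging over $t$ bounds its norm by $CNT^{-1/p}\sup|f|\le C\sup|f|$. ∎

### B. Proof of Lemma 4

*Part 1.* Let $\omega_t$ be the number of orders placed at step $t$. On entering the loop,
$$|I|\le dB+|\xi_t|+\sum_{j\ge1}\delta_j\omega_{t-j}.$$
Every order, except possibly an aborted last one, lowers $|I|$ by at least $B-\delta_0$. Taking norms gives
$$(B-\delta_0)\|\omega_t\|_p\le(d+1)B+\|\xi_t\|_p+(B/2-\delta_0)\|\omega_t\|_p.$$
These norms are finite, so $\|\omega_t\|_p\le C(1+\|\xi_t\|_p)$. Orders are fixed finite lists, and the claim follows.

*Part 2.* Fix $u\in(0,1]$. For each of the finitely many request types, let $E$ be the set in (2), and put $f=\mathbf 1_E-y^*(E)$. If there was no abort before $t$, Lemma 3 shows that the number of tentative pairs in $E$ is at least
$$\gamma uN-|\Xi_t(f)|-C\sum_{j\ge1}\rho^jm_{t-j}.$$
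If this number is at least $m_t$ for every type, all requests at step $t$ are served with loss at most $u$. By Markov's inequality,
$$\mathbb P(\text{some request at step }t\text{ is not served with loss}\le u)\le C(u\sqrt N)^{-p}.$$
Take $p=4$ and integrate. Since $\Delta$ is bounded, we get $\mathbb EU_t^2=O(1/N)$.

With $u=1$, a request fails with probability $O(N^{-p/2})$. The same argument with $f=c_k-y^*(c_k)$ bounds the probability of violating a slack budget. Take $p=10$ and multiply by the $N^3$ steps of the epoch. ∎

### C. Proof of Lemma 5

*Part 1.* By (4), $q_t=N^{-1/2}\sum_{j\ge0}\theta^jJ^{-1}W_{t-j}$. For $\tau\ge1$,
$$W_\tau=\sum_i\big[G(Z_\tau(i))-\theta G(Z^+_{\tau-1}(i))\big].$$
The summands are bounded in $\|\cdot\|_*$. Apart from one slot, they are conditionally independent and centered. Lemma 2(2), orthogonality, and the bounded differences inequality bound $\|\theta^jJ^{-1}W_\tau\|$ by $C\vartheta^{-j}\sqrt N$ in $L^p$. The term $W_0$ is handled as in Lemma 3. So $\|q_t\|=O(1)$ in $L^p$.

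For $x\ge1$, let $M(x)$ count the slots having a non-tentative action with loss at most $x/\sqrt N$. Given the past, the states are independent with bounded densities. The only exceptions are one slot in setting (a) and the negligible time $t=0$ in setting (b). By the first fact in Appendix B-B and the moment bounds for sums of independent indicators,
$$\|M(x)\|_p\le Cx\sqrt N. \tag{8}$$
Summing over dyadic $x$ shows that $\Lambda=\sup_{x\ge1}M(x)/(x^2\sqrt N)$ is bounded in every $L^p$. A price path $q$ prescribes only switches with loss at most $C\|q\|/\sqrt N$. Their number is at most $C\Lambda(1+\|q\|)^2\sqrt N$, which proves Part 1.

*Part 2.* By Lemma 3 and the hypothesis, for fixed $j$ and bounded $f$,
$$\frac1N\sum_if(Z^+_{t-j}(i))\to y^*(f)\quad\text{in probability}. \tag{9}$$
In particular, the average density $N^{-1}\sum_iP(Z^+_{t-1}(i),s)$ converges to $\mu^*(s)$. The convergence is uniform in $s$, because the densities are uniformly Lipschitz.

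Fix a deterministic $q$. Each summand of $\Psi_t(q)$ is $O(N^{-1/2})$ and is nonzero with conditional probability $O(N^{-1/2})$. So the conditional variance tends to zero. For the conditional mean, states near triple ties contribute $O(N^{-1/2})$. By (7), the ordered pair $(a,b)$ contributes in the limit
$$\frac12\int\big(\max\{0,-\langle q,\sigma(s,a,b)\rangle\}\big)^2\,\nu_{ab}(ds).$$
Adding the pairs $(a,b)$ and $(b,a)$ gives $\Psi_t(q)\to\frac12\langle q,Dq\rangle$ in probability.

On the ball $\|q\|\le x$, the function $\Psi_t$ is $C\Lambda x^2$-Lipschitz for the seminorm $\sup_{s,a,b}|\langle q,\sigma(s,a,b)\rangle|$. The limit is also Lipschitz for this seminorm. The ball is totally bounded in it, since signatures decay geometrically. So the convergence is uniform on balls and applies at the random point $q_t$.

The vector $-V_t^{\rm pr}/\sqrt N$ is a subgradient of $\Psi_t$ at $q_t$. For a signed coordinate vector $e$ and $\varepsilon>0$, it follows that
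$$-\frac{\langle V_t^{\rm pr},e\rangle}{\sqrt N}\le\frac{\Psi_t(q_t+\varepsilon e)-\Psi_t(q_t)}\varepsilon=\langle Dq_t,e\rangle+O(\varepsilon)+o_{\mathbb P}(1).$$
Thus every coordinate of $V_t^{\rm pr}/\sqrt N+Dq_t$ tends to zero in probability. Coordinate $j$ is at most $C(1+\Lambda)(1+\|q_t\|)^2\rho^j$, so the convergence holds in $\|\cdot\|_*$. Also $0\le\Psi_t(q_t)\le C\Lambda(1+\|q_t\|)^3$. All moments of these bounds are bounded, so both convergences hold in every $L^p$.

It remains to compute the second moments. We may discard the replaced slots and, in setting (b), the term $W_0$, since this changes $q_t$ and $W_t/\sqrt N$ by $o(1)$ in $L^2$. The remaining summands are orthogonal across slots and times. By (9),
$$\mathbb E\langle W_t,J^{-1}W_t\rangle/N\to\mathbb E\langle w,J^{-1}w\rangle=2\kappa.$$
Likewise, with term $j$ dominated by $C\vartheta^{-2j}$,
$$\mathbb E\langle q_t,Dq_t\rangle\to\sum_{j\ge0}\mathbb E\langle\theta^jJ^{-1}w,D\theta^jJ^{-1}w\rangle=\mathbb E\langle J^{-1}w,w\rangle=2\kappa,$$
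where the middle equality is (3). ∎
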